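# The spectrum of the reduced augmented system in second order cone programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai and Toh proved that their reduced augmented equation for the Nesterov-Todd direction has a bounded condition number when the optimal solution is strictly complementary, primal nondegenerate and dual nondegenerate. We drop all three hypotheses and find the order of every eigenvalue of the reduced augmented matrix as the gap $\mu$ tends to 0, for any admissible threshold in the reduction. We assume a nontrivial, primal and dual strictly feasible problem with independent constraints, and iterates in a wide neighborhood of the central path with infeasibility $O(\mu)$.

The negative eigenvalues are governed by the widths of the primal level sets alone, and the positive ones by those of the dual level sets. With a fixed threshold, the condition number is bounded exactly when a tangent cone condition holds, which can happen even if all three hypotheses fail. Otherwise it grows at least like $\mu^{-1/3}$, and this exponent is sharp. We also find the best threshold up to a constant factor, and give a simple rule that keeps the condition number bounded whenever any admissible threshold does.

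**Keywords:** second order cone programming, augmented equation, condition number, degeneracy, level sets

## 1 Introduction

Second order cone programming (SOCP) minimizes a linear function over the intersection of an affine space with a product of Lorentz cones. It includes linear and convex quadratically constrained programming, and is surveyed in [1]. The accuracy that an interior-point method can reach depends on the linear system from which it computes the search direction. Cai and Toh [6] introduced a reduced augmented equation (RAE) for this purpose. Our aim is to describe the conditioning of the RAE without any regularity assumption on the solution, and to use the description to choose a better reduction.

We write $x_i=[x_i^0;\bar x_i]$, and let $K=K_1\times\cdots\times K_N\subset\mathbb R^n$ with $K_i=\{x_i: x_i^0\ge\|\bar x_i\|\}$. This cone is self-dual. Norms are 2-norms and $\kappa(\cdot)$ is the condition number. For symmetric matrices, $\lambda_j(\cdot)$ is the $j$th largest eigenvalue and $\preceq$ is the semidefinite order.

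The symbols $O(\cdot)$ and $\Theta(\cdot)$, and the positive constants $C,\delta$, refer to all sufficiently small $\mu>0$. Constants may depend on the problem and on the parameters $\theta,\Gamma,\tau$ fixed in section 2. They do not depend on $\mu$, the iterate, the threshold or the partition.

For $A\in\mathbb R^{m\times n}$, the primal and dual problems are

$$
\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\in K\},\qquad 
\text{(D)}\quad \max\{b^Ty: A^Ty+z=c,\ z\in K\}.
$$

As in [6], we assume throughout that $A$ has full row rank and that both problems are strictly feasible. We also assume $b\ne0$ and $m<n$, since otherwise (P) is trivial. Both problems then attain a common optimal value $\phi^*$. For each $\mu>0$ there is a unique central point $(x(\mu),y(\mu),z(\mu))$. It is feasible and satisfies $x_i\circ z_i=\mu e_i$, where $x_i\circ z_i=[x_i^Tz_i;\,x_i^0\bar z_i+z_i^0\bar x_i]$ and $e_i=[1;0]$.

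The RAE keeps the variables associated with the small eigenvalues of the scaling matrix and eliminates the others. The main conditioning result of [6], Theorem 5.2 in the preprint version, says that its condition number stays bounded under strict complementarity and primal and dual nondegeneracy. The proof uses the eigenvalue orders of the scaling matrix on the central path.

Toh [16] studied the corresponding system for semidefinite programming (SDP). For a related SDP system, Chiu and Zhang [8] obtained a bounded condition number without primal nondegeneracy. They assume strict complementarity and injectivity of the constraint map on the tangent space at the primal solution. Augustino et al. [2] give $\mu$-dependent bounds for a null space formulation of the SOCP Newton system. Outside the interior-point setting, Chan and Sun [7] showed for SDP that the two nondegeneracy conditions characterize nonsingularity of the generalized Jacobians of the KKT map, without strict complementarity. Ding, Sun and Zhang [9] characterized robust isolated calmness of the KKT solution map.

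Our results are expressed through the compact level sets

$$
P_\epsilon=\{x\in K: Ax=b,\ c^Tx\le\phi^*+\epsilon\},\qquad
Y_\epsilon=\{y: c-A^Ty\in K,\ b^Ty\ge\phi^*-\epsilon\}.
$$

Let $\alpha_j(\epsilon)$ and $\beta_j(\epsilon)$ be the largest radii of $j$-dimensional balls contained in $P_\epsilon$ and $Y_\epsilon$, with value 0 if there is no such ball. We call them *widths*. We abbreviate

$$
\alpha=\alpha_1(\mu),\qquad \beta=\beta_1(\mu),\qquad \kappa_*=1+\alpha\beta/\mu .
$$

Thus $2\alpha$ and $2\beta$ are the diameters of $P_\mu$ and $Y_\mu$.

Let $\mathcal B_t$ be the reduced augmented matrix with threshold $t$, so that $\mathcal B_1$ is the matrix of [6]. Consider iterates in a wide neighborhood of the central path with infeasibility $O(\mu)$, and admissible thresholds as defined in section 2. Our main result, Theorem 5.1, gives the order of each eigenvalue of $\mathcal B_t$ in terms of a single width. In particular,

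$$
\kappa(\mathcal B_t)=\Theta\Big(1+\frac{t\alpha^2}{\mu}+\frac{\beta^2}{t\mu}\Big).
$$

In the same setting, this has the following consequences.

1. $\kappa(\mathcal B_1)$ is bounded if and only if two tangent cone conditions hold. These are strictly weaker than the hypotheses of [6]. If either fails, $\kappa(\mathcal B_1)\ge\delta\mu^{-1/3}$, and the exponent cannot be improved.
2. Under strict complementarity alone, $\mathcal B_1$ has one eigenvalue of order $\mu$ for each dimension of the primal and dual optimal sets. All its other eigenvalues are of order 1.
3. The best threshold gives $\kappa(\mathcal B_t)=\Theta(\kappa_*)$. Either nondegeneracy condition alone makes this $O(\mu^{-1/2})$, whereas $\kappa(\mathcal B_1)$ can be $\Theta(\mu^{-1})$.
4. Keeping exactly the $m$ smallest eigenvalues gives a system of order $2m$ whose condition number is bounded whenever that of any admissible $\mathcal B_t$ is.

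Several of the tools are borrowed. The comparison of level sets with barrier ellipsoids goes back to Nesterov and Nemirovskii [13], and primal-dual level set geometry is studied in [11, 17]. Puiseux expansions of the central path appear in [3]. Optimal scalar weighting of an augmented system is due to Björck [5], for least squares problems. The step that makes the primal and dual level sets act separately is Lemma 4.1.

Section 2 sets up the linear systems. Sections 3 and 4 estimate the blocks of the inverse of the augmented matrix, and section 5 proves the main theorem. Section 6 treats a fixed threshold and section 7 a varying one. Section 8 contains examples, and section 9 concludes.

## 2 The augmented and reduced augmented equations

### 2.1 The scaling and the neighborhood

For $x,z\in\operatorname{int}K$, let $F$ be the Nesterov-Todd scaling matrix [14]. An explicit formula is given in section 2 of [6]. We use the following standard properties.

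- $F$ is symmetric positive definite, and $FK=K$.
- $Fx=F^{-1}z=:v$.
- $F$ is a semialgebraic function of $(x,z)$.
- At a central point, $v_i=\sqrt\mu\,e_i$ for all $i$.

Put

$$
H=F^2,\quad \mu=\frac{x^Tz}{N},\quad r_p=b-Ax,\quad r_d=c-A^Ty-z,\quad 
\rho=\frac1{\sqrt2}\min_i\,(v_i^0-\|\bar v_i\|).
$$

Fix $\theta\in(0,1]$ and $\Gamma\ge0$. The iterates that we consider belong to the wide neighborhood

$$
\mathcal N=\{(x,y,z): x,z\in\operatorname{int}K,\ \ 2\rho^2\ge\theta\mu,\ \ \|r_p\|+\|r_d\|\le\Gamma\mu\}.
$$

It contains the central path. Since $N\mu=\|v\|^2\ge2N\rho^2$, we have $\rho=\Theta(\sqrt\mu)$ on $\mathcal N$.

The search direction solves the augmented equation

$$
\mathcal A\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}=\begin{bmatrix}r_x\\ r_p\end{bmatrix},\qquad 
\mathcal A=\begin{bmatrix}-H&A^T\\ A&0\end{bmatrix}. \tag{1}
$$

The form of $r_x$ will not matter. Let $M=AH^{-1}A^T$ be the Schur complement matrix. Then

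$$
\mathcal A^{-1}=\begin{bmatrix}-T&G\\ G^T&S\end{bmatrix},\qquad 
S=M^{-1},\quad G=H^{-1}A^TS,\quad T=H^{-1}-GMG^T .
$$

Also $T=Z(Z^THZ)^{-1}Z^T$, where the columns of $Z$ form an orthonormal basis of $\ker A$. Direct multiplication gives

$$
AG=I,\quad TH+GA=I,\quad THT=T,\quad G^THG=S,\quad 0\preceq T\preceq H^{-1}. \tag{2}
$$

### 2.2 Reduction with a threshold

Let $d_1\le\dots\le d_n$ be the eigenvalues of $H$. Write $H=Q\operatorname{diag}(D_1,D_2)Q^T$, where $Q=[Q^{(1)},Q^{(2)}]$ is orthogonal and $D_1$ has order $l\ge0$. Fix $\tau\in(0,1]$. A threshold $t$, together with the partition, is *admissible* if

$$
t\ge\tau\mu,\qquad D_1\preceq (t/\tau) I,\qquad D_2\succeq\tau tI. \tag{3}
$$

For example, $D_1$ may consist of the eigenvalues below $t$.

Set $\Sigma=I+D_1/t$. For $i=1,2$, put $\widetilde A_i=AQ^{(i)}$, $\widetilde r_i=(Q^{(i)})^Tr_x$ and $\Delta\widetilde x_i=(Q^{(i)})^T\Delta x$. The first block row of (1) reads $\widetilde A_i^T\Delta y-D_i\Delta\widetilde x_i=\widetilde r_i$. Use the equation with $i=2$ to eliminate $\Delta\widetilde x_2$. Then add $t^{-1}\widetilde A_1\Sigma^{-1}$ times the equation with $i=1$ to $A\Delta x=r_p$. The result is

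$$
\underbrace{\begin{bmatrix}\widetilde M&\widetilde A_1\Sigma^{-1/2}\\ \Sigma^{-1/2}\widetilde A_1^T&-D_1/t\end{bmatrix}}_{\mathcal B_t}
\begin{bmatrix}\Delta y/t\\ \Sigma^{-1/2}\Delta\widetilde x_1\end{bmatrix}
=\begin{bmatrix}r_p+\widetilde A_1\Sigma^{-1}\widetilde r_1/t+\widetilde A_2D_2^{-1}\widetilde r_2\\ \Sigma^{-1/2}\widetilde r_1/t\end{bmatrix}, \tag{4}
$$

where $\widetilde M=\widetilde A_1\Sigma^{-1}\widetilde A_1^T+t\widetilde A_2D_2^{-1}\widetilde A_2^T$.

**Remark 2.1** *(a) For $t=1$, (4) is the RAE analyzed in [6]. The partition into eigenvalues of order $\mu$ and of order at least 1 satisfies (3) for a suitable $\tau$. So does the cutoff $10^{-3}$ used in the experiments there.*

*(b) For general $t$, (4) is the system of [6] with the free diagonal matrix $E_1$ set to $tI$ and the first block row and column scaled by $\sqrt t$. It yields the same search direction and is assembled in the same way.*

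**Lemma 2.1** *The matrix $\mathcal B_t$ is nonsingular. For $k\in\mathbb R^m$ and $\xi\in\mathbb R^l$, put $p=Q^{(1)}\Sigma^{-1/2}\xi$. Then*

$$
\begin{bmatrix}k\\ \xi\end{bmatrix}^T\mathcal B_t^{-1}\begin{bmatrix}k\\ \xi\end{bmatrix}
=\frac{k^TSk}{t}+2p^TGk-t\,p^TTp-\|p\|^2. \tag{5}
$$

**Proof.** The passage from (1) to (4) is valid for any right-hand side. Take $r_x=tp+Hp$ and $r_p=k-Ap$. Then $\widetilde r_1=t\Sigma^{1/2}\xi$ and $\widetilde r_2=0$, so the right-hand side of (4) is $[k;\xi]$. Hence $\mathcal B_t$ is surjective.

Since $[r_x;r_p]=[tp;k]-\mathcal A[p;0]$, the solution of (1) is

$$
\Delta x=-tTp+Gk-p,\qquad \Delta y=tG^Tp+Sk .
$$

The left side of (5) equals $k^T\Delta y/t+p^T\Delta x$, which gives the formula. ∎

## 3 Level sets and the diagonal blocks of the inverse

### 3.1 Comparison of scaling matrices

**Lemma 3.1** *Let $x,z\in\operatorname{int}K$.*

*(a) If $\|Fh\|\le\rho$, then $x+h\in K$. If $\|F^{-1}g\|\le\rho$, then $z+g\in K$.*

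*(b) For all $x',z'\in K$, we have $\rho\|Fx'\|\le z^Tx'$ and $\rho\|F^{-1}z'\|\le x^Tz'$.*

**Proof.** Since $|u_i^0|+\|\bar u_i\|\le\sqrt2\|u\|$ for every $u$, the ball of radius $\rho$ about $v$ lies in $K$. Applying $F^{-1}$ and $F$ to this ball gives (a). For nonzero $u\in K$, self-duality gives $(v-\rho u/\|u\|)^Tu\ge0$, that is, $\rho\|u\|\le v^Tu$. Take $u=Fx'$ and $u=F^{-1}z'$ to get (b). ∎

**Lemma 3.2** *(a) The points of $\mathcal N$ with small $\mu$ form a bounded set, on which $\|H\|$ and $\|H^{-1}\|$ are $O(1/\mu)$.*

*(b) Let two points of $\mathcal N$ have gaps $\mu$ and $\mu'=\Theta(\mu)$. Then $C^{-1}H'\preceq H\preceq CH'$. The same relation holds between $M,M'$, between $S,S'$ and between $T,T'$.*

**Proof.** Any two points satisfy

$$
x^Tz'+z^Tx'=x^Tz+x'^Tz'+(r_d-r_d')^T(x-x')-(r_p-r_p')^T(y-y'). \tag{6}
$$

(a) Let $(x',y',z')$ be a fixed strictly feasible point. The left side of (6) is at least $\delta(\|x\|+\|z\|)$. Since $A$ has full row rank, $\|y\|=O(1+\|z\|)$. So the right side is at most $C+C\mu(\|x\|+\|z\|)$, and boundedness follows.

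If $\|Fh\|\le\rho$, then $x\pm h\in K$. Hence $(x+h)^T(x-h)\ge0$, which says $\|h\|\le\|x\|$. Thus $\|F^{-1}\|\le\|x\|/\rho$, and likewise $\|F\|\le\|z\|/\rho$.

(b) By (a) and (6), the nonnegative numbers $x^Tz'$ and $z^Tx'$ are $O(\mu)$. If $\|F'h\|\le\rho'$, then $x'\pm h\in K$, and Lemma 3.1(b) gives

$$
2\rho\|Fh\|\le\rho\|F(x'+h)\|+\rho\|F(x'-h)\|\le2z^Tx'.
$$

By homogeneity, $\|Fh\|\le \frac{z^Tx'}{\rho\rho'}\|F'h\|=O(1)\|F'h\|$ for all $h$. Exchanging the two points gives the reverse bound. Finally, $M$, $S$ and $T$ are monotone, homogeneous functions of $H$. ∎

### 3.2 Widths of the level sets

**Lemma 3.3** *On $\mathcal N$, for $1\le j\le n$ and $1\le j\le m$ respectively,*

$$
\lambda_j(T)=\Theta\big(\alpha_j(\mu)^2/\mu\big),\qquad \lambda_j(S)=\Theta\big(\beta_j(\mu)^2/\mu\big).
$$

*For $j>n-m$, both sides of the first relation vanish.*

**Proof.** By Lemma 3.2(b) we may work at the central point, where $\rho^2=\mu/2$. The semi-axes of the ellipsoid $\mathcal E=\{h\in\ker A:\|Fh\|\le1\}$ are the numbers $\lambda_j(T)^{1/2}$, $j\le n-m$. By the Courant-Fischer theorem, $\lambda_j(T)^{1/2}$ is the largest radius of a $j$-dimensional ball centered at 0 in $\mathcal E$.

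For $h\in\rho\mathcal E$, both points $x\pm h$ are feasible. Their objective errors are nonnegative and have mean at most $N\mu$. Hence $x+\rho\mathcal E\subset P_{2N\mu}$. Shrinking toward an optimal point by the factor $1/(2N)$ maps $P_{2N\mu}$ into $P_\mu$. Therefore

$$
\alpha_j(\mu)\ge\frac{\rho}{2N}\lambda_j(T)^{1/2}.
$$

Conversely, suppose $x'\pm h\in P_\mu$. Then $Ah=0$ and $z^T(x'\pm h)=c^T(x'\pm h)-b^Ty\le(N+1)\mu$. Lemma 3.1(b) gives $\|Fh\|\le(N+1)\mu/\rho$. Applying this to all diameters of a ball in $P_\mu$ yields

$$
\alpha_j(\mu)\le\frac{(N+1)\mu}{\rho}\lambda_j(T)^{1/2}.
$$

For the dual problem, use the ellipsoid $\{k:\|F^{-1}A^Tk\|\le1\}=\{k:k^TMk\le1\}$, whose semi-axes are $\lambda_j(S)^{1/2}$. The same two arguments apply to the points $y\pm k$, with slacks $z\mp A^Tk$. ∎

Since $\|T\|\ge1/d_n$ and $\|S\|\ge d_1/\|A\|^2$, Lemmas 3.2 and 3.3 give

$$
\delta\mu\le\alpha,\beta\le C,\qquad \kappa_*=\Theta\big(1+(\|T\|\|S\|)^{1/2}\big). \tag{7}
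$$

## 4 The off-diagonal block of the inverse

For an arbitrary positive definite $H$, the block $G$ is not controlled by $T$ and $S$. For instance, $A=[0\ \ 1]$ and $H=\left[\begin{smallmatrix}1&s\\ s&1+s^2\end{smallmatrix}\right]$ give $\|T\|=S=1$ and $G=[-s;1]$. We show that near the central path $G$ is controlled by $T$ and $S$, up to a constant matrix.

We use Puiseux's theorem in the following form; see section 3.3 of [4]. A real semialgebraic function on $(0,1)$ has, for small $\mu$, a convergent expansion $\sum_{j\ge j_0}g_j\mu^{j/q}$ with integers $j_0$ and $q\ge1$.

**Lemma 4.1** *There are a constant matrix $G_0\in\mathbb R^{n\times m}$ and a constant $C_0$ such that $AG_0=I$ and*

$$
G_0^THG_0\preceq C_0S \tag{8}
$$

*at all points of $\mathcal N$ with small $\mu$.*

**Proof.** By Lemma 3.2(b), it suffices to prove (8) on the central path. There $F$, $M$ and $G$ are semialgebraic functions of $\mu$.

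Let $\mathcal V$ be the vector space of $n\times m$ matrix functions $X(\mu)$, defined for small $\mu$, such that

$$
\|F(\mu)X(\mu)M(\mu)^{1/2}\|=O(1).
$$

This space has three properties.

(i) $G\in\mathcal V$, because $G^THG=M^{-1}$.

(ii) Every $X$ with $\|X(\mu)\|=O(\mu)$ is in $\mathcal V$, because $\|F\|\|M^{1/2}\|=O(1/\mu)$ by Lemma 3.2(a).

(iii) $\mathcal V$ is invariant under the operator $(RX)(\mu)=X(\mu/2)$. Indeed, Lemma 3.2(b) gives $H(\mu)\preceq CH(\mu/2)$ and $M(\mu)\preceq CM(\mu/2)$.

Expand $G(\mu)=\sum_{j\ge j_0}G_j\mu^{j/q}$, with a common $q$ for all entries and with $j_0\le0$. Comparing constant terms in $AG(\mu)=I$ gives $AG_0=I$. By (i) and (ii), the finite sum $\widehat G(\mu)=\sum_{j_0\le j<q}G_j\mu^{j/q}$ belongs to $\mathcal V$.

The operator $R$ multiplies the $j$th term of $\widehat G$ by $2^{-j/q}$. Hence

$$
\Bigg(\prod_{j_0\le j<q,\ j\ne0}\frac{R-2^{-j/q}}{1-2^{-j/q}}\Bigg)\widehat G=G_0 .
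$$

By (iii), $G_0\in\mathcal V$. This says $M^{1/2}G_0^THG_0M^{1/2}\preceq C_0I$, which is (8). ∎

**Lemma 4.2** *On $\mathcal N$, for small $\mu$ and all $p\in\mathbb R^n$, $k\in\mathbb R^m$,*

$$
|p^T(G-G_0)k|\le C_0^{1/2}\,(p^TTp)^{1/2}(k^TSk)^{1/2}. \tag{9}
$$

*In particular, $\|G\|=O(\kappa_*)$.*

**Proof.** Multiplying $TH+GA=I$ by $G_0$ gives $G-G_0=-THG_0$. So the left side of (9) is at most $\|FTp\|\,\|FG_0k\|$. Now $\|FTp\|^2=p^TTp$ by (2), and $\|FG_0k\|^2\le C_0k^TSk$ by (8). The last claim follows from (7). ∎

**Remark 4.1** *Inequality (8) resembles the bounds for basis preconditioners in linear programming [12], where $G_0$ comes from the inverse of a basis. We use $G_0$ only in the analysis. None of the systems below requires it.*

## 5 Eigenvalues of the reduced augmented matrix

**Theorem 5.1** *Under the standing assumptions of section 1, let $(x,y,z)\in\mathcal N$ with $\mu$ sufficiently small, and let the threshold $t$ and the partition satisfy (3). Then $\mathcal B_t$ has $m$ positive eigenvalues $\eta_1^+\le\dots\le\eta_m^+$ and $l$ negative eigenvalues $-\eta_1^-\ge\dots\ge-\eta_l^-$. They satisfy*

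$$
\frac1{\eta_j^+}=\Theta\Big(1+\frac{\beta_j(\mu)^2}{t\mu}\Big),\qquad 
\frac1{\eta_j^-}=\Theta\Big(1+\frac{t\,\alpha_j(\mu)^2}{\mu}\Big). \tag{10}
$$

*For $j>l$ we have $t\alpha_j(\mu)^2/\mu=O(1)$. Moreover, $\|\mathcal B_t\|=\Theta(1)$ and*

$$
\kappa(\mathcal B_t)=\Theta\Big(1+\frac{t\alpha^2}{\mu}+\frac{\beta^2}{t\mu}\Big). \tag{11}
$$

*All constants are independent of $t$.*

**Proof.** *The norm.* By (3), $\|\mathcal B_t\|\le\max(\|A\|^2,1)/\tau+\|A\|$. For a lower bound, note that $\widetilde M\succeq A(I+H/t)^{-1}A^T$ and $x^THx=N\mu$. The Cauchy-Schwarz inequality gives

$$
\|Ax\|^2\le\|\widetilde M\|\;x^T(I+H/t)x\le\|\mathcal B_t\|\,(\|x\|^2+N/\tau).
$$

Since $x$ is bounded and $Ax\to b\ne0$, we obtain $\|\mathcal B_t\|=\Theta(1)$. In particular,

$$
1/\eta\ge\delta\quad\text{for the modulus $\eta$ of every eigenvalue of }\mathcal B_t. \tag{12}
$$

*The inertia.* The form (5) is positive definite on $\{\xi=0\}$ and negative definite on $\{k=0\}$. This gives $m$ positive and $l$ negative eigenvalues. Thus $1/\eta_j^\pm=\lambda_j(\pm\mathcal B_t^{-1})$.

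*The positive eigenvalues.* The leading block of $\mathcal B_t^{-1}$ is $S/t$, so interlacing gives $1/\eta_j^+\ge\lambda_j(S)/t$. Since $\|p\|\le\|\xi\|$, (9) gives

$$
2|p^TGk|\le\|G_0\|(\|k\|^2+\|\xi\|^2)+t\,p^TTp+C_0\,k^TSk/t .
$$

Substituting into (5), we get $\mathcal B_t^{-1}\preceq\|G_0\|I+\operatorname{diag}\big((1+C_0)S/t,\,0\big)$. Therefore

$$
\lambda_j(S)/t\le1/\eta_j^+\le\|G_0\|+(1+C_0)\lambda_j(S)/t .
$$

Together with (12) and Lemma 3.3, this proves the first relation in (10).

*The negative eigenvalues.* Let $T_1=\Sigma^{-1/2}(Q^{(1)})^TTQ^{(1)}\Sigma^{-1/2}$, so that $p^TTp=\xi^TT_1\xi$. This time we use (9) in the form

$$
2|p^TGk|\le\|G_0\|(\|k\|^2+\|\xi\|^2)+k^TSk/t+C_0\,t\,p^TTp .
$$

It gives $-\mathcal B_t^{-1}\preceq(1+\|G_0\|)I+\operatorname{diag}\big(0,\,(1+C_0)tT_1\big)$. The trailing block of $-\mathcal B_t^{-1}$ is $tT_1+\Sigma^{-1}$. Hence

$$
t\lambda_j(T_1)\le1/\eta_j^-\le1+\|G_0\|+(1+C_0)\,t\lambda_j(T_1). \tag{13}
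$$

It remains to compare $T_1$ with $T$. Clearly $\lambda_j(T_1)\le\lambda_j(T)$. For the other direction, write

$$
T=T^{1/2}Q^{(1)}(Q^{(1)})^TT^{1/2}+T^{1/2}Q^{(2)}(Q^{(2)})^TT^{1/2}.
$$

The first term has rank at most $l$ and the same nonzero eigenvalues as $(Q^{(1)})^TTQ^{(1)}$. Since $T\preceq H^{-1}$, the second term has norm at most $\|D_2^{-1}\|\le1/(\tau t)$. Weyl's inequality and $\Sigma\preceq(1+1/\tau)I$ now give

$$
t\lambda_j(T)\le(1+1/\tau)\,t\lambda_j(T_1)+1/\tau\quad(j\le l),\qquad t\lambda_j(T)\le1/\tau\quad(j>l).
$$

With (12), (13) and Lemma 3.3, this proves the second relation in (10) and the claim for $j>l$. Taking $j=1$ gives (11), including the case $l=0$. ∎

**Remark 5.1** *For small $\tau$, Lemma 3.2(a) shows that $t=\tau\mu$ with $D_1$ empty is admissible. Then $\mathcal B_t=tM$. So the theorem also covers the Schur complement equation, and gives $\kappa(M)=\Theta(\beta^2/\mu^2)$.*

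## 6 Conditioning for a fixed threshold

Fix any optimal solution $(x^*,y^*,z^*)$, and consider the faces

$$
\mathcal F_P=\{x\in K:x^Tz^*=0\},\qquad \mathcal F_D=\{z\in K:z^Tx^*=0\}.
$$

Let $\mathcal C_P$ and $\mathcal C_D$ be the closed cones generated by $\mathcal F_P-x^*$ and $\mathcal F_D-z^*$. These are the tangent cones of the two faces at the solution. We shall use the conditions

$$
(\mathrm T_P)\quad\ker A\cap\mathcal C_P=\{0\},\qquad\qquad(\mathrm T_D)\quad\operatorname{range}A^T\cap\mathcal C_D=\{0\}.
$$

Dual nondegeneracy [1] is $(\mathrm T_P)$ with $\mathcal C_P$ replaced by the larger set $\operatorname{span}\mathcal F_P$. Primal nondegeneracy is $(\mathrm T_D)$ with $\mathcal C_D$ replaced by $\operatorname{span}\mathcal F_D$. Strict complementarity says that $x^*$ and $z^*$ lie in the relative interiors of the two faces, in which case the tangent cones equal the spans.

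The pair $(\mathrm T_P),(\mathrm T_D)$ is the form taken here by the second order sufficient condition and the strict Robinson constraint qualification of [9]. We do not use that connection.

### 6.1 Size of the level sets

Part (a) of the next lemma is known [15, 10]. We include the short proof.

**Lemma 6.1** *(a) For $x$ in a bounded subset of $K$, $\operatorname{dist}(x,\mathcal F_P)^2\le C\,x^Tz^*$.*

*(b) For fixed $h\in\mathcal C_P$, $\operatorname{dist}(x^*+sh,\mathcal F_P)=O(s^2)$ as $s\downarrow0$.*

*The same statements hold with the primal and dual roles exchanged.*

**Proof.** We argue block by block. The $i$th factor of $\mathcal F_P$ is $K_i$ if $z_i^*=0$, and $\{0\}$ if $z_i^*\in\operatorname{int}K_i$. In the remaining case $z_i^*=\zeta[1;g]$ with $\zeta>0$ and $\|g\|=1$, and the factor is the ray through $[1;-g]$.

(a) The first case is trivial. In the second, $\|x_i\|\le Cx_i^Tz_i^*$. In the third,

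$$
\|x_i-x_i^0[1;-g]\|^2=\|\bar x_i+x_i^0g\|^2\le2x_i^0(x_i^0+g^T\bar x_i)=2x_i^0\,x_i^Tz_i^*/\zeta .
$$

(b) The point $x_i^*+sh_i$ lies in the factor for small $s$, except possibly when the factor is $K_i$ and $x_i^*$ is a nonzero boundary point. In that case $\psi(x_i)=x_i^0-\|\bar x_i\|$ is smooth near $x_i^*$, vanishes there, and has nonnegative derivative along $h_i$. So $\psi(x_i^*+sh_i)\ge-Cs^2$, and adding $Cs^2e_i$ gives a point of $K_i$. ∎

**Lemma 6.2** *(a) If $(\mathrm T_P)$ holds, then $\alpha=O(\sqrt\mu)$. If it fails, then $\alpha\kappa_*\ge\delta$.*

*(b) If $(\mathrm T_D)$ holds, then $\beta=O(\sqrt\mu)$. If it fails, then $\beta\kappa_*\ge\delta$.*

**Proof.** Suppose $(\mathrm T_P)$ holds. By compactness, $\|u\|\le C\|Au\|$ on $\mathcal C_P$. Each $x\in P_\mu$ has $x^Tz^*=c^Tx-\phi^*\le\mu$, so it is within $O(\sqrt\mu)$ of some $\hat x\in\mathcal F_P$. Then $\|\hat x-x^*\|\le C\|A(\hat x-x)\|=O(\sqrt\mu)$, which gives $\alpha=O(\sqrt\mu)$.

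If $(\mathrm T_D)$ holds, then $\|g\|\le C\operatorname{dist}(g,\operatorname{range}A^T)$ on $\mathcal C_D$. The same argument, applied to the slacks $c-A^Ty$ for $y\in Y_\mu$, gives $\beta=O(\sqrt\mu)$.

For the remaining claims, let $(x,y,z)$ be the central point. Then $z^Tx^*+x^Tz^*=N\mu$. Shrinking toward the solution by the factor $1/N$ shows that

$$
\|x-x^*\|\le2N\alpha,\qquad\|y-y^*\|\le2N\beta .
$$

Suppose $(\mathrm T_P)$ fails, and take a unit vector $h\in\ker A\cap\mathcal C_P$. By Lemma 6.1(b), for $0<s\le s_0$ there is $x'\in\mathcal F_P$ with $u:=x'-x^*=sh+O(s^2)$. Thus $Au=O(s^2)$ and $u^Tz^*=0$. By Lemma 3.1(b),

$$
\rho\|Fu\|\le z^Tx'+z^Tx^*=2z^Tx^*-(y-y^*)^TAu=O(\mu+\beta s^2).
$$

By (2), $u=THu+GAu$ and $\|TF\|=\|T\|^{1/2}$. Lemmas 3.3 and 4.2 then give

$$
\|u\|\le\|T\|^{1/2}\|Fu\|+\|G\|\|Au\|=O(\alpha+\kappa_*s^2).
$$

Since $\kappa_*\ge1$, it follows that $s\le C_1(\alpha+\kappa_*s^2)$ for $0<s\le s_0$. Here $C_1$ is independent of $s$ and $\mu$, and we may assume $C_1\ge1/s_0$. Taking $s=1/(2C_1\kappa_*)$ yields $\alpha\kappa_*\ge1/(4C_1^2)$.

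Suppose $(\mathrm T_D)$ fails, and take a unit vector $k$ with $A^Tk\in\mathcal C_D$. For small $s$ there is $z'\in\mathcal F_D$ with $g:=z'-z^*=sA^Tk+w$ and $w=O(s^2)$. Since $g^Tx^*=0$ and $A(x-x^*)=0$,

$$
\rho\|F^{-1}g\|\le x^Tz'+x^Tz^*=2x^Tz^*+(x-x^*)^Tw=O(\mu+\alpha s^2).
$$

By (2), $sk=G^Tg-G^Tw$ and $\|FG\|=\|S\|^{1/2}$. Hence

$$
s\le\|S\|^{1/2}\|F^{-1}g\|+\|G\|\|w\|=O(\beta+\kappa_*s^2),
$$

and we conclude as before. ∎

### 6.2 A necessary and sufficient condition

**Theorem 6.1** *In the setting of Theorem 5.1, let $t=1$. If $(\mathrm T_P)$ and $(\mathrm T_D)$ both hold, then $\kappa(\mathcal B_1)=O(1)$. Otherwise,*

$$
\delta\mu^{-1/3}\le\kappa(\mathcal B_1)\le C\mu^{-1}.
$$

**Proof.** By (11), $\kappa(\mathcal B_1)=\Theta(1+(\alpha^2+\beta^2)/\mu)$. The first claim follows from Lemma 6.2, and the upper bound from (7).

The same formula shows that $\kappa(\mathcal B_1)$ is at least a constant multiple of each of $\alpha^2/\mu$, $\beta^2/\mu$ and $\kappa_*$. If $(\mathrm T_P)$ fails, Lemma 6.2 gives

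$$
\kappa(\mathcal B_1)^3\ge\delta\,\frac{\alpha^2}{\mu}\,\kappa_*^2\ge\frac{\delta'}{\mu}.
$$

If $(\mathrm T_D)$ fails, replace $\alpha$ by $\beta$. ∎

**Remark 6.1** *Primal and dual nondegeneracy imply $(\mathrm T_D)$ and $(\mathrm T_P)$. Thus Theorem 6.1 contains Theorem 5.2 of [6], and shows that strict complementarity can be deleted from its hypotheses. Example 8.1 shows that the two nondegeneracy conditions are not necessary either.*

Some test problems in [6] are dual degenerate. For strictly complementary problems, degeneracy affects the spectrum as follows.

**Theorem 6.2** *In the setting of Theorem 5.1, let $t=1$ and suppose that a strictly complementary solution exists. Let $k_P=\dim P_0$ and $k_D=\dim Y_0$. Then $k_P$ negative and $k_D$ positive eigenvalues of $\mathcal B_1$ have modulus $\Theta(\mu)$. All the other eigenvalues have modulus $\Theta(1)$.*

**Proof.** For $j\le k_P$ we have $0<\alpha_j(0)\le\alpha_j(\mu)\le C$.

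Take $(x^*,y^*,z^*)$ strictly complementary, and put $L=\ker A\cap\operatorname{span}\mathcal F_P$. Since $x^*$ is in the relative interior of $\mathcal F_P$, the affine hull of $P_0$ is $x^*+L$. For $u\in\ker A$ we have $\operatorname{dist}(u,L)\le C\operatorname{dist}(u,\operatorname{span}\mathcal F_P)$, because both sides are seminorms on $\ker A$ with null space $L$. By Lemma 6.1(a), $P_\mu$ therefore lies within $O(\sqrt\mu)$ of $x^*+L$.

A ball of dimension $j>k_P$ has a diameter orthogonal to $L$. So $\alpha_j(\mu)=O(\sqrt\mu)$ for $j>k_P$.

The same reasoning, with $\operatorname{range}A^T\cap\operatorname{span}\mathcal F_D$ in place of $L$, gives $\beta_j(\mu)=\Theta(1)$ for $j\le k_D$ and $\beta_j(\mu)=O(\sqrt\mu)$ for $j>k_D$. Now apply Theorem 5.1, which also shows that $l\ge k_P$ for small $\mu$. ∎

## 7 Choice of the threshold

The two variable terms in (11) move in opposite directions with $t$, so the threshold can be used to balance them. By (7) and Lemmas 3.2 and 3.3, each threshold proposed below is at least a constant multiple of $\mu$. We take $\tau$ small enough that all of them satisfy $t\ge\tau\mu$.

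**Theorem 7.1** *In the setting of Theorem 5.1, the following hold.*

*(a) Every admissible threshold satisfies $\kappa(\mathcal B_t)\ge\delta\kappa_*$. The threshold $t=(\|S\|/\|T\|)^{1/2}$ gives $\kappa(\mathcal B_t)=\Theta(\kappa_*)$.*

*(b) If $(\mathrm T_D)$ holds, and in particular under primal nondegeneracy, then $t=\mu^{1/2}$ gives $\kappa(\mathcal B_t)=O(\mu^{-1/2})$. If $(\mathrm T_P)$ holds, and in particular under dual nondegeneracy, then $t=\mu^{-1/2}$ gives the same bound.*

*(c) Let $D_1$ consist of $d_1,\dots,d_m$, and let $t=d_m$. Then $\mathcal B_t$ has order $2m$, and $\kappa(\mathcal B_t)=O(\kappa_*^2)$. Hence this condition number is bounded whenever that of some admissible choice is bounded.*

*(d) $\kappa_*=O(1)$ if and only if at least one of the following holds: $\alpha=O(\mu)$; $\beta=O(\mu)$; both $(\mathrm T_P)$ and $(\mathrm T_D)$.*

**Proof.** By (11) and Lemma 3.3,

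$$
\kappa(\mathcal B_t)=\Theta\big(1+t\|T\|+\|S\|/t\big). \tag{14}
$$

(a) Apply the arithmetic-geometric mean inequality to (14), and use (7).

(b) Under $(\mathrm T_D)$ we have $\beta^2=O(\mu)$ and $\alpha=O(1)$. Substitute these into (11). The other case is symmetric.

(c) We bound the two variable terms of (14). There is a unit vector $k$ such that $A^Tk$ is orthogonal to the first $m-1$ eigenvectors of $H$. For this vector, $k^TMk\le\|A\|^2/d_m$. Hence $d_m\le\|A\|^2\|S\|$, and

$$
d_m\|T\|\le\|A\|^2\|S\|\|T\|=O(\kappa_*^2).
$$

If $d_m\|T\|>1/2$, then $\|S\|/d_m\le2\|S\|\|T\|=O(\kappa_*^2)$.

Suppose instead that $d_m\|T\|\le1/2$. For $u$ in the range of $Q^{(1)}$, the identity $u=THu+GAu$ gives $\|u\|\le\frac12\|u\|+\|G\|\|Au\|$. So the square matrix $\widetilde A_1$ has smallest singular value at least $1/(2\|G\|)$. Since $M\succeq\widetilde A_1\widetilde A_1^T/d_m$, Lemma 4.2 gives

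$$
\|S\|/d_m\le4\|G\|^2=O(\kappa_*^2).
$$

The last assertion of (c) now follows from (a).

(d) Each of the three conditions gives $\alpha\beta=O(\mu)$, by (7) and Lemma 6.2. Conversely, suppose $\kappa_*=O(1)$. If $(\mathrm T_P)$ fails, Lemma 6.2 gives $\alpha\ge\delta$, and so $\beta\le\mu\kappa_*/\alpha=O(\mu)$. If $(\mathrm T_D)$ fails, we get $\alpha=O(\mu)$ in the same way. ∎

**Remark 7.1** *(a) The threshold in part (a) involves only the norms of two blocks of $\mathcal A^{-1}$, and estimates within a constant factor suffice. By Lemma 3.2(b), they may be taken from the previous iterate if its gap is within a constant factor of the current one.*

*(b) The rule in part (c) needs only the eigenvalues of $H$, which are known in closed form [6]. When $\kappa_*$ is unbounded, it is guaranteed only to within a square, and part (a) gives the better bound.*

*(c) The conditions $\alpha=O(\mu)$ and $\beta=O(\mu)$ say that (P), respectively (D), has a unique sharp solution. The first corresponds to the regime studied for SDP in [8]. By Remark 5.1, the second holds exactly when the Schur complement equation is well conditioned. The third case in (d) includes the regime of [6]. The single rule in (c) covers all three cases, and outside them no admissible threshold keeps the condition number bounded along the central path.*

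## 8 Examples

Let $\mathcal L=\{u\in\mathbb R^3:u_0\ge(u_1^2+u_2^2)^{1/2}\}$.

**Example 8.1** (All three hypotheses of [6] fail.) For $x=(s;u)\in\mathbb R_+^3\times\mathcal L$, consider

$$
\min\ u_0-u_1\quad\text{s.t.}\quad u_0=1,\quad s_1+s_2-s_3=0,\quad s_3-u_2=0 .
$$

Here $A^Ty=(y_2,y_2,y_3-y_2;\ y_1,0,-y_3)$. The points $x=(\frac14,\frac14,\frac12;1,0,\frac12)$ and $y=(-2,-1,-2)$ are strictly feasible. An optimal solution is $x^*=(0;1,1,0)$, $y^*=0$, $z^*=(0;1,-1,0)$, and

$$
\mathcal C_P=\mathbb R_+^3\times\mathbb R(1,1,0),\qquad\mathcal C_D=\mathbb R_+^3\times\mathbb R(1,-1,0).
$$

If $(s;u)\in\mathcal C_P\cap\ker A$, then $u=0$, $s_3=0$ and $s_1+s_2=0$, so $s=0$. If $A^Ty\in\mathcal C_D$, then $y_1=y_3=0$ and $\pm y_2\ge0$, so $y=0$. Thus $(\mathrm T_P)$ and $(\mathrm T_D)$ hold. The solution is unique, and $\kappa(\mathcal B_1)=O(1)$.

However, strict complementarity fails in the three linear blocks. The vector $(1,-1,0;0)$ lies in $\ker A\cap\operatorname{span}\mathcal F_P$, so dual nondegeneracy fails. The vector $(1,1,-1;0)$ lies in $\operatorname{range}A^T\cap\operatorname{span}\mathcal F_D$, so primal nondegeneracy fails.

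**Example 8.2** (The exponent $1/3$ is sharp.) Consider

$$
\min\ w\quad\text{s.t.}\quad q^2\le p,\quad p^2\le wq,\quad p,q,w\ge0 .
$$

In standard form, $x=(\frac{p+1}2,\frac{p-1}2,q;\ \frac{w+q}2,\frac{w-q}2,p)$ ranges over the intersection of $\mathcal L\times\mathcal L$ with a three-dimensional affine space. The point $p=q=\frac12$, $w=1$ is strictly feasible, and $\phi^*=0$.

If $w\le\epsilon$, then $q^4\le p^2\le\epsilon q$. So $q\le\epsilon^{1/3}$ and $p\le\epsilon^{2/3}$, and equality is feasible. Hence $\alpha=\Theta(\mu^{1/3})$.

After an invertible affine change of variables, the dual problem is

$$
\max\ -w'\quad\text{s.t.}\quad q'^2\le4p',\quad p'^2\le4w'q',\quad p',q',w'\ge0 .
$$

It is strictly feasible at $(1,1,1)$, and the same computation gives $\beta=\Theta(\mu^{1/3})$. Therefore $\kappa(\mathcal B_1)=\Theta(\mu^{-1/3})$.

**Example 8.3** (A better threshold gains a square root.) For $x=(s;u)\in\mathbb R_+^2\times\mathcal L$, consider

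$$
\min\ u_0-u_1\quad\text{s.t.}\quad u_0=1,\quad u_2=0,\quad s_1+s_2=1 .
$$

Both (P) and (D) are strictly feasible. The primal optimal set is a segment, so $\alpha=\Theta(1)$. The dual level set is

$$
Y_\epsilon=\{y:\ y_3\le0,\ \ 1-y_1\ge(1+y_2^2)^{1/2},\ \ y_1+y_3\ge-\epsilon\},
$$

so $\beta=\Theta(\sqrt\mu)$. Both $\kappa(M)$ and $\kappa(\mathcal B_1)$ are $\Theta(\mu^{-1})$. The threshold $t=\sqrt\mu$ gives $\Theta(\mu^{-1/2})$, and no admissible threshold does better. The problem is primal nondegenerate, so the exponent in Theorem 7.1(b) is sharp.

## 9 Conclusion

For nontrivial strictly feasible SOCP problems with independent constraints, and for iterates in a wide neighborhood with infeasibility $O(\mu)$, we determined the order of every eigenvalue of the reduced augmented matrix from the widths of the primal and dual level sets. This replaces the sufficient conditions of Cai and Toh by a necessary and sufficient one. It also shows that, with a fixed threshold, the condition number is either bounded or at least of order $\mu^{-1/3}$.

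The same formula identifies the best threshold up to a constant factor. It also leads to a reduction of order $2m$ that is well conditioned whenever any admissible reduction is.

The estimates are asymptotic. As in [6], their constants depend on the problem, and Lemma 4.1 gives no explicit bound on $G_0$ or $C_0$. We have not tested the new thresholds numerically.
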